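\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[sc]{mathpazo}
\usepackage[T1]{fontenc}

\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{\bf A short proof that Kakhbod's pay-to-bid auction has a unique symmetric equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Kakhbod's pay-to-bid auction, $n\ge2$ players decide in every round whether to pay a fee $c$ for a bid. The first to bid alone buys an object of known value $v$ at price $s$, where $0<c<v-s$. The players do not discount, and they share a constant coefficient of absolute risk aversion. We give a short proof of the main theorem about this game: with or without re-entry, exactly one subgame perfect equilibrium is symmetric, meaning that after every history all active players bid with the same probability, and this equilibrium leaves the players no surplus. The proof compares a single round of play with the supremum of all continuation values. It treats both re-entry rules at once and does not need to know beforehand that players randomize. It covers the original risk-loving and risk-neutral cases, and risk-averse players as well.

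\medskip
\noindent\textbf{Keywords:} Pay-to-bid auctions, war of attrition, subgame perfection, uniqueness.

\medskip
\noindent\textbf{JEL Classification:} C73, D44
\end{abstract}

\section{Introduction}

A pay-to-bid auction charges for every bid, successful or not. Each bid is therefore a small wager that the other participants will stay silent. The format is related to the dollar auction \cite{shubik} and to the war of attrition \cite{smith}, in which losers also pay for the time they spend competing.

Kakhbod \cite{source} studies a version in which bids are simultaneous and a lone bid wins. His main result, Theorem~1 of \cite{source}, is that the symmetric subgame perfect equilibrium is unique, whether or not a player who skips a round may return. His results on revenue and duration all rest on it.

\subsection{Where the difficulty lies}

If the future is worth nothing to every player, the bidding probability follows from one equation, which says that a bid is a fair wager. The work lies in proving that the future is worth nothing. Strategies may depend on the whole history, including the identities of past bidders. The horizon is infinite and there is no discounting. One has to exclude equilibria in which each action is sustained by the promise of a later reward.

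\subsection{Contribution of the paper}

Our proof starts from the following observation: \emph{in a symmetric equilibrium, the action that looks worse in the current round is always a best reply.} If a bid is an unfavorable wager, the rivals must be bidding with positive probability. By symmetry so is the player herself, and bidding is optimal for her. If a bid is a fair or favorable wager, the rivals must be passing with positive probability, and passing is optimal for the same reason.

Let $M$ be the supremum of all continuation values. In the first case the player accepts an expected loss now. In the second she runs the risk that a rival takes the object. In either case her value is at most a fixed fraction of $M$, and so $M=0$.

This single estimate replaces the preliminary claim that players randomize, the infinite chain of histories, and the two separate binomial computations in \cite{source}. The proof takes about a page, includes existence, and quotes no outside result. We also give short derivations of the seller's expected revenue and, for risk-loving or risk-neutral players, of Kakhbod's theorem on the duration of the auction without re-entry.

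\subsection{Organization of the paper}

Section~\ref{model} defines the game, and Section~\ref{related} compares our argument with earlier ones. Section~\ref{properties} states the results, and Section~\ref{conclusion} concludes. The Appendix contains the proofs.

\section{The Model}\label{model}

We use the model of \cite{source}. There are $n\ge2$ players and one object, whose value $v$ is commonly known. The sale price $s$ and the bid fee $c$ satisfy $0<c<v-s$.\footnote{The inequality $c<v-s$ is also used in \cite{source}. Its equilibrium formula needs it in order to give a probability in $(0,1)$.} In every round the \emph{active} players simultaneously choose to bid or to pass, and all choices are then observed. Each bidder pays $c$. If there is exactly one bidder, she receives the object and pays $s$, and the game ends. If there are several, play continues.

\begin{Assumption}[Tie Breaking]
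A round in which everyone passes is replayed by the same active players.
\end{Assumption}

We record a replay as a new round, so strategies may react to it. All players are active at the start, and there are two scenarios.
\begin{itemize}
\item[(i)] \emph{With re-entry}, all players stay active until the game ends.
\item[(ii)] \emph{Without re-entry}, a player who passes while another bids becomes inactive for good.
\end{itemize}
By a \emph{history} we mean a finite record of play after which the game has not ended. In both scenarios at least two players are active at every history.

A player's net gain is $v-s$ if she wins and $0$ otherwise, minus her fees. This also applies if play never ends, in which case infinitely many bids give the gain $-\infty$. Players maximize the expected utility of final wealth, without discounting or borrowing limits. Their initial wealths may differ.

As in the Appendix of \cite{source}, a strategy profile is \emph{symmetric} if at every history $h$ the active players bid independently with a common probability $p(h)\in[0,1]$. The function $p$ is arbitrary. An \emph{SSPE} is a symmetric profile from which no player can gain, after any history, by switching to any other strategy.

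\section{Related work}\label{related}

Pay-to-bid auctions in which the last bidder wins are studied by Augenblick \cite{augenblick}, Hinnosaar \cite{hinnosaar}, Platt, Price and Tappen \cite{platt}, and Byers, Mitzenmacher and Zervas \cite{byers}. Risk-loving bidders appear in \cite{platt}. The view of each bid as a fair wager belongs to this literature, as does its use in computing revenue; see \cite[Section~2]{byers}. We borrow it for existence and for Theorem~\ref{revenue}. A single round of our game, with risk-neutral players, is the random access game whose equilibria are described in \cite{inaltekin}.

The closest work is \cite{source}, which continues \cite{orl}.\footnote{We have not seen the text of \cite{orl} and rely on the account of it in \cite{source}. The proof in \cite{source} is the only earlier proof of the uniqueness theorem that we have seen.} The proof there has four stages. It argues that $0<p(h)<1$, so that players are always indifferent. It bounds $p(h)$ away from $0$. It follows an infinite chain of histories along which a positive value would grow without bound. Finally, it expands and equates the payoffs of the two actions, once for each scenario.

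Two of these stages need more justification than they receive. The deviation used to exclude $p(h)=1$ does not account for the continuation value that the deviator may forfeit. Also, equations (7)--(8) of \cite{source} require an infinite product of numbers in $(0,1)$ to vanish. With three or more players a lower bound on $p(h)$ does not ensure this, since the factors tend to $1$ as $p(h)\to1$. Our proof has neither stage, and indifference is obtained as a conclusion.

We keep two ingredients of \cite{source}. Exponential utility makes wealth irrelevant, and bids cannot be too rare because there is only one prize. The device of bounding a supremum of equilibrium payoffs in terms of itself is familiar from Shaked and Sutton's analysis of bargaining \cite{shaked}. There the contraction comes from discounting. Here it comes from evaluating the action that looks worse in the current round.

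\section{Properties of the Game}\label{properties}

\subsection{Utility with a constant risk coefficient}

All players have the utility function
\[
u(y)=\frac{1-e^{-\rho y}}{\rho}\quad(\rho\ne0),\qquad u(y)=y\quad(\rho=0),
\]
with $u(-\infty)$ defined as the limit. Kakhbod considers risk-loving players ($\rho<0$) and risk-neutral players ($\rho=0$). We allow any real $\rho$. The function $u$ is strictly increasing, vanishes at $0$, and satisfies
\begin{equation}\label{shift}
u(w+y)=u(w)+e^{-\rho w}u(y).
\end{equation}
Throughout, we write
\[
\lambda=\frac{u(c)}{u(v-s)}\in(0,1).
\]

\subsection{Equilibrium analysis}

For $\rho\le0$, the following is Theorem~1 of \cite{source} together with its Corollary~3.

\begin{Theorem}\label{main}
Let $n\ge2$, $0<c<v-s$ and $\rho\in\mathbb{R}$. In each scenario the game has exactly one SSPE, and it has the following properties.
\begin{itemize}
\item[I.] After any history, a player whose current wealth is $w$ has expected utility $u(w)$.
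\item[II.] With re-entry, every player bids with probability $1-\lambda^{1/(n-1)}$ after every history. In particular, the equilibrium is stationary.
\item[III.] Without re-entry, every active player bids with probability $1-\lambda^{1/(m-1)}$, where $m$ is the current number of active players. In particular, the equilibrium is Markov perfect.
\end{itemize}
\end{Theorem}

The formulas in II and III have an immediate consequence.

\begin{Corollary}\label{fair}
In the equilibrium of Theorem~\ref{main}, active players use both actions with positive probability, their behavior does not depend on wealth, and every bid wins with probability $\lambda$.
\end{Corollary}

With re-entry, the symmetry requirement cannot be relaxed to invariance under renaming the players. Remark~\ref{weak} in the Appendix gives an example.

\subsection{Revenue analysis}

Each bid wins with probability $\lambda$ and only one bid wins, so revenue can be found by counting bids.

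\begin{Theorem}\label{revenue}
In the equilibrium of Theorem~\ref{main}, with or without re-entry, the auction ends almost surely and the expected number of bids is $1/\lambda$. The seller's expected revenue is therefore
\[
s+c\,\frac{u(v-s)}{u(c)}.
\]
\end{Theorem}

With re-entry and $\rho\le0$, this formula is in Theorem~4 of \cite{source}, which attributes it to \cite{orl}. Without re-entry, \cite{source} leaves the revenue as a series.

\subsection{With re-entry vs.\ without re-entry}

Forbidding re-entry leaves expected revenue unchanged, but it changes who is still playing late in the auction. The three limits below are Theorem~5 of \cite{source}.

\begin{Theorem}\label{duration}
Fix $n\ge2$ and $\rho\le0$, and consider the equilibrium of Theorem~\ref{main} without re-entry. Let $T$ be the number of rounds, and let $T'$ be the number of rounds with at least three active players. As $(v-s)/c\to\infty$:
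\begin{itemize}
\item[I.] $\E T\to\infty$.
\item[II.] The probability that exactly two players are active in the last round tends to $1$.
\item[III.] $\E T'/\E T\to0$.
\end{itemize}
This holds whether or not rounds without a bid are counted.
\end{Theorem}

\section{Conclusion}\label{conclusion}

Symmetry identifies a best reply at every history, even before one knows whether players randomize. The payoff of that reply is at most a fixed fraction of the supremum of all continuation values, so all these values vanish. Every bid is then a fair wager, and this determines the symmetric equilibrium and its revenue under both re-entry rules.

\appendix
\section*{Appendix}

\textit{Notation.} Rescale utility to $U=u/u(v-s)$, so that $U(0)=0$, $U(c)=\lambda$ and $U(v-s)=1$. Put $\beta=e^{\rho c}$ and $\theta=U(v-s-c)\in(0,1)$. Identity \eqref{shift} with $w=c$ gives
\begin{equation}\label{fee}
U(y-c)=\beta\,\bigl(U(y)-\lambda\bigr),\qquad\text{and in particular}\qquad\theta=\beta(1-\lambda).
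\end{equation}
Let $X_i$ be player $i$'s net gain from a given history onward. By \eqref{shift}, she maximizes $\E\,U(X_i)$ whatever her wealth. We call this quantity her payoff.

\begin{proof}[\textbf{Proof of Theorem~\ref{main}}]
We show that any SSPE satisfies I--III, and then that the profile in II and III is an SSPE.

\medskip
\noindent\textbf{Proof of I.}
Fix an SSPE, and let $V_i(h)$ be player $i$'s payoff at history $h$. Never bidding yields $0$. On every play, a winner has $U(X_i)\le\theta$ and everyone else has $U(X_i)\le0$. Hence
\begin{equation}\label{prize}
V_i(h)\ge0,\qquad\sum_iV_i(h)\le\theta.
\end{equation}
Let $M=\sup_{i,h}V_i(h)$, where $h$ ranges over all histories, on or off the equilibrium path. Then $0\le M<1$.

Fix a history $h$ with $m$ active players, and let $i$ be one of them. Write $p=p(h)$, and let $x=(1-p)^{m-1}$ be the probability that none of her rivals bids. Let $B$ and $N$ be her payoffs from bidding and from passing at $h$, with equilibrium play afterwards. Neither exceeds $V_i(h)=pB+(1-p)N$. Thus $V_i(h)=B$ if $p>0$, and $V_i(h)=N$ if $p<1$.

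Before the fee is deducted, a bid yields $1$ with probability $x$ and a continuation value in $[0,M]$ otherwise. So \eqref{fee} gives
\begin{equation}\label{bid}
\beta(x-\lambda)\le B\le\beta\bigl(x-\lambda+(1-x)M\bigr).
\end{equation}

\emph{Case $x<\lambda$.} Here $p>0$. Since $x-\lambda<0$ and $M<1$, we have $x-\lambda\le(x-\lambda)M$. Therefore
\[
V_i(h)=B\le\beta(1-\lambda)M=\theta M.
\]

\emph{Case $x\ge\lambda$.} Here $p<1$. At least two players are active, and each has value at least $\beta(x-\lambda)$ by \eqref{bid}. So \eqref{prize} gives $2(x-\lambda)\le1-\lambda$, that is, $1-x\ge(1-\lambda)/2$. The union bound gives $(m-1)p\ge1-x$. Hence exactly one rival bids with probability
\[
(m-1)p\,(1-p)^{m-2}\ge(1-x)\,x\ge\tfrac12\lambda(1-\lambda).
\]
In that event a pass yields $0$, and otherwise it yields at most $M$. Therefore
\[
V_i(h)=N\le\bigl(1-\tfrac12\lambda(1-\lambda)\bigr)M.
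\]

Inactive players have value $0$. Taking the supremum over $i$ and $h$, we obtain
\[
M\le\max\bigl\{\theta,\ 1-\tfrac12\lambda(1-\lambda)\bigr\}\,M.
\]
The factor is less than $1$, so $M=0$. By \eqref{shift}, this is statement I.

\medskip
\noindent\textbf{Proof of II and III.}
Now \eqref{bid} reads $B=\beta(x-\lambda)$. From $B\le V_i(h)=0$ we get $x\le\lambda<1$, so $p>0$. Then $B=V_i(h)=0$, so $x=\lambda$. Thus $p(h)=1-\lambda^{1/(m-1)}$ at every history, with $m=n$ under re-entry. In particular, there is at most one SSPE.

\medskip
\noindent\textbf{Existence.}
Starting at any history, let the rivals of $i$ use these probabilities, and let $i$ use any strategy. Let $K\le\infty$ be the number of bids she places, and let $I_k$ indicate that her $k$th bid wins. Applying \eqref{fee} once for each bid, and taking a limit if $K=\infty$, gives
\begin{equation}\label{series}
U(X_i)=\sum_{k\ge1}\beta^k\,(I_k-\lambda)\,\mathbf{1}_{\{K\ge k\}}.
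\end{equation}
Whenever she bids, she wins with conditional probability $\lambda$. So every term has mean $0$, and $\Pr(K\ge k)\le(1-\lambda)^{k-1}$. The $k$th term thus has mean absolute value at most $\beta^k(1-\lambda)^{k-1}=\beta\theta^{k-1}$, which is summable. It follows that $\E\,U(X_i)=0$. All her strategies have the same payoff, so no deviation is profitable.
\end{proof}

\begin{Remark}\label{weak}
Let $n\ge3$ and $\rho\le0$, and allow re-entry. Let $S$ be the set of bidders in the latest round that had a bid, or the set of all players if there was no such round. Suppose members of $S$ bid with probability $1-\lambda^{1/(|S|-1)}$ and the others pass. A member's bid wins with probability $\lambda$, and an outsider's with probability $\lambda^{|S|/(|S|-1)}\in[\lambda^2,\lambda)$. For any strategy of $i$, the $k$th term of \eqref{series} has mean absolute value at most $(1-\lambda^2)^{k-1}$. Its mean is at most $0$, with equality if she conforms. This profile is therefore a second subgame perfect equilibrium. It is invariant under renaming the players, but it is not symmetric in the sense used here and in \cite{source}.
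\end{Remark}

\begin{proof}[\textbf{Proof of Theorem~\ref{revenue}}]
At a history $h$ with $m$ active players, Corollary~\ref{fair} gives
\begin{equation}\label{count}
\Pr(\text{the game ends in this round}\mid h)=m\,p(h)\,\lambda
=\lambda\,\E[\text{bids in this round}\mid h].
\end{equation}
This probability is at least $2\lambda(1-\lambda^{1/(n-1)})>0$, so the game ends almost surely. Multiply \eqref{count} by the probability of reaching $h$ and sum over $h$. The result is $1=\lambda\,\E[\text{total number of bids}]$. The seller receives $c$ for each bid and $s$ once.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{duration}}]
Since $u$ is convex and $u(0)=0$, we have $\lambda\le c/(v-s)\to0$. A round has at most $n$ bids, so Theorem~\ref{revenue} gives $\E T\ge1/(n\lambda)$. This proves I, and it shows that $\E T'/\E T\le n\lambda\,\E T'$.

Next sum \eqref{count} as before, but only over histories with $m\ge3$. This shows that the probability of ending with three or more active players is also at most $n\lambda\,\E T'$. For II and III it thus suffices to prove that $\lambda\,\E T'\to0$.

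When $m\ge3$ players are active, a given one passes while some rival bids with probability $\lambda^{1/(m-1)}(1-\lambda)\ge\sqrt{\lambda}\,(1-\lambda)$. In that event the game ends or $m$ falls. The expected time spent at each $m\in\{3,\dots,n\}$ is therefore at most $1/(\sqrt{\lambda}\,(1-\lambda))$, and
\[
\lambda\,\E T'\le\frac{(n-2)\sqrt{\lambda}}{1-\lambda}\longrightarrow0.
\]
Each of these bounds remains valid if rounds without a bid are left out of $T$ and $T'$.
\end{proof}

\end{document}
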